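# The Price of Confidence in Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an unstable linear plant whose inputs cross a packet-drop channel, and ask for the smallest regret that can be guaranteed with probability $1-\delta$ over $T$ steps. For scalar plants, and for a class of fully actuated vector plants, the answer up to constant factors is

$$\Psi:=\sqrt{T\log(1/\delta)}+T^{2/\kappa}\delta^{-\gamma}+(T/\delta)^{2/\nu},\qquad \gamma:=\frac{2}{\kappa}\cdot\frac{\kappa-2}{\nu-2}.\tag{1}$$

Here $\kappa\ne4$ is the tail index of the state under the Riccati controller, and $\nu>\kappa$ is its tail index under deadbeat control. The lower bound holds for each plant and every controller, even one that knows the model. A learning rule that knows neither the plant nor the channel attains it. The Riccati controller loses a power of $1/\delta$, and we determine the whole trade-off between expected regret and this quantile.

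## I. Introduction

Singh and Kumar [1] study adaptive control of a networked control system (NCS) in which control packets are lost at random. They compare the *realized* cost with $T$ times the optimal average cost, and seek a bound that holds with high probability. Their learning rule tries to imitate the Riccati controller, which minimizes the *expected* cost. We ask what the best high-probability guarantee is, and whether the Riccati controller is the right one to imitate.

The question arises because a run of lost packets amplifies the state of an unstable plant geometrically. The resulting power laws go back to Kesten [2], and are known in lossy Kalman filtering [3] and in feedback with multiplicative noise [4], [5]. Sahai and Mitter [6] relate channel reliability to the moments that can be stabilized. These works concern the law of the state or the estimation error. For jump Markov systems, Sattar et al. [7] obtain $\sqrt T$ regret for costs that are replaced by conditional expectations within epochs. Their bound has a factor $1/\delta$, which they reduce to a polylogarithm under uniform stability, an assumption that excludes our plants. In bandit problems, learning creates a conflict between mean regret and regret tails [8], [9]. The conflict found here is present even when the model is known.

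The exponent $\gamma$ comes from the following balance. Suppose that deadbeat control replaces the Riccati controller whenever the state exceeds $M$. This happens about $TM^{-\kappa}$ times and adds about $TM^{2-\kappa}$ to the cost. In return, an excursion of cost $r$ has probability only about $TM^{-\kappa}(M/\sqrt r)^{\nu}$. Setting the added cost equal to $r$ and the probability equal to $\delta$ gives $r=T^{2/\kappa}\delta^{-\gamma}$.

We prove that no causal controller improves on this balance, and that learning the model costs only a constant factor (Theorem 1). We then find the best quantile for each budget on expected regret (Theorem 2). One consequence is that the $\tilde O(\sqrt T)$ guarantee of [1] cannot hold in the generality stated there.

## II. System Model

The state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^m$ satisfy

$$x_{t+1}=Ax_t+\ell_tBu_t+w_t .$$

The $\ell_t$ are Bernoulli with mean $p\in(0,1)$, the $w_t$ are $N(0,W)$ with $W\succ0$, and all are independent. We write $q=1-p$ and $\theta=(A,B,p)$. Unless stated otherwise, $x_1=0$.

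Let $\mathcal F_t$ be generated by $x_1$, $(\ell_s,w_s)_{s<t}$ and the controller's randomization up to time $t$. A *controller* is any choice of $\mathcal F_t$-measurable inputs $u_t$, and may depend on $\theta,T,\delta$. The stage cost is

$$c_t=x_t^\top Qx_t+\ell_tu_t^\top Ru_t,\qquad Q,R\succ0 .$$

In [1] the input may depend on $\ell_t$ and is always charged. This is equivalent, since the best input when $\ell_t=0$ is zero.

With $J$ the optimal average cost, the regret and its quantile are

$$\mathcal R(T)=\sum_{t=1}^Tc_t-TJ,\qquad \mathcal R_\delta(T)=\inf\{r:\mathbb P(\mathcal R(T)>r)\le\delta\}.$$

## III. Preliminaries on the Riccati Loop

The Riccati equation for this problem is

$$P=Q+A^\top PA-pD,\tag{2}$$

where $S=R+B^\top PB$, $K=-S^{-1}B^\top PA$ and $D=K^\top SK$. It has a positive definite solution exactly when the NCS is mean-square stabilizable. This solution is unique, $J=\operatorname{tr}(PW)$, and the *Riccati controller* $u_t=Kx_t$ attains $J$ [10]. Put $F=A+BK$ and $V(x)=x^\top Px$, and let $\rho$ be the spectral radius of $A$.

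**Assumption 1.** The NCS is mean-square stabilizable, $\rho>1$, and $A,F$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$.

**Assumption 2.** $B$ has rank $n$, and the eigenvalues of $A$ of modulus $\rho$ are semisimple.

Assumption 1 is in force throughout. Assumption 2 is used only for controllers that take deadbeat steps. For the scalar plants of [1], the two together say just that $B\ne0$ and $1<A^2<1/q$. The subspace and eigenvalue conditions also hold for every planar plant with non-real poles.

*Notation:* Fix $N\ge1$. The positive constants $c,C$ depend only on $\theta,Q,R,W,N$ and may change between occurrences. We take $T\ge T_0$ and $T^{-N}\le\delta\le\delta_0$, where $T_0$ is a large constant and $\delta_0$ a small one. The pseudoinverse of $B$ is $B^+$.

Equation (2) can be written $P=Q+pK^\top RK+qA^\top PA+pF^\top PF$. Hence, for some $\chi<1$,

$$qV(Ax)+pV(Fx)\le\chi V(x).\tag{3}$$

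Let $G_t=A+\ell_tBK$ and $\phi(s)=\lim_k(\mathbb E\|G_k\cdots G_1\|^s)^{1/k}$. This function is log-convex, with $\phi(2)\le\chi$ and $\phi(s)\ge q\rho^s$. We can therefore define $\kappa,\nu>2$ uniquely by

$$\phi(\kappa)=1,\qquad q\rho^\nu=1.$$

For scalar plants the first equation reads $q|A|^\kappa+p|F|^\kappa=1$. We exclude the borderline case $\kappa=4$.

**Lemma 1.** There is an even convex function $h$, homogeneous of degree $\kappa$ and positive away from $0$, such that $qh(Ax)+ph(Fx)=h(x)$. There is also such a function $\tilde h$ for $A^\top,F^\top$. Moreover, $\kappa<\nu$.

The proof is in the Appendix. We also need a martingale inequality. Let $a_t$ be $\mathcal F_t$-measurable, and let $b_t$ be determined by $\mathcal F_t$ and $\ell_t$. For fixed $\lambda>0$, with probability at least $1-\eta$,

$$\sum_{t\le k}\big[(p-\ell_t)a_t+b_t^\top w_t\big]\le C\lambda\sum_{t\le k}(a_t^2+|b_t|^2)+\frac{\log(1/\eta)}{\lambda}\quad\text{for all }k.\tag{4}$$

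This is the maximal inequality for the usual sub-Gaussian exponential supermartingale.

## IV. Guarded Certainty Equivalence for NCS (GCE-NCS)

The threshold suggested in the Introduction is

$$M_\star=\max\big\{1,\,(T\delta^{2/(\nu-2)})^{1/\kappa}\big\}.\tag{5}$$

It satisfies

$$TM_\star^{2-\kappa}\le\Psi,\qquad M_\star^2\log(1/\delta)\le C\Psi,\qquad TM_\star^{\nu-\kappa}\Psi^{-\nu/2}\le\delta.\tag{6}$$

The first inequality is immediate. If $M_\star>1$, the other two follow from the first and from $TM_\star^{-\kappa}=\delta^{-2/(\nu-2)}$. If $M_\star=1$, they follow from (1).

The learning rule starts with a few large inputs, as in black-box control [11]. It then explores and commits, as in [12]. Switching controllers when signals become large is a familiar safeguard [13], [14]. Here the switching level is what determines the rate.

**Algorithm 1: GCE-NCS.** *Input:* $T,\delta,Q,R$.

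1. For $i=1,\dots,m$, send $\alpha_t=(\log T)^3(1+|x_t|)$ times the $i$-th coordinate vector until a packet is delivered, say at time $t$. Then send $u_{t+1}=0$. Store $x_{t+1}/\alpha_t$ and $x_{t+2}/\alpha_t$ as the $i$-th columns of $Y_1$ and $Y_2$. At the end, set $K_0=-Y_1^+Y_2Y_1^+$.
2. For $T_2=\lceil\sqrt{T\log(1/\delta)}\rceil$ steps, send $u_t=K_0x_t+\zeta_t$, where the $\zeta_t$ are independent and uniform on the unit sphere. From these steps, compute $(\hat A,\hat B)$ by least squares regression of $x_{t+1}$ on $\xi_t=(x_t,\ell_tu_t)$, and let $\hat p$ be the delivery frequency.
3. Compute $\hat K,\hat\kappa,\hat\nu$ for the estimated model, and compute $\hat M$ from (5). From then on, send
$$u_t=\begin{cases}\hat Kx_t,&|x_t|\le\hat M,\\-\hat B^+\hat Ax_t,&|x_t|>\hat M.\end{cases}$$

If a required quantity is undefined, the rule sends zero.

## V. Tail Bounds on the System State

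Let $\varepsilon=(\log T)^{-2}$ and $M\in[1,\infty]$. We call a controller *$M$-guarded* if $u_t=K_tx_t+\zeta_t$, with $K_t,\zeta_t$ being $\mathcal F_t$-measurable and $|\zeta_t|\le1$, and each step is of one of two kinds:

- a *deadbeat step*, with $\|A+BK_t\|\le\varepsilon$;
- a *Riccati step*, with $\|A+BK_t-F\|\le\varepsilon$ and $|x_t|\le M$.

Assumption 2 is imposed whenever $M<\infty$. Define

$$\pi(z)=z^{-\kappa}\min\{1,(M/z)^{\nu-\kappa}\}.$$

**Lemma 2.** For an $M$-guarded controller, a fixed $x_1$, $T'\le T$ and $1\le z\le T^{N+2}$,

$$U(z):=\sum_{t\le T'}\mathbb E\big[|x_t|^2\mathbf 1\{|x_t|>z\}\big]\le Cz^2\pi(z)(T'+|x_1|^\kappa)+Cz^{2-\nu}|x_1|^\nu .$$

The proof is in the Appendix. We now turn this into a pathwise bound.

**Lemma 3.** Consider an $M$-guarded controller with $\mathbb E|x_1|^\nu\le T'\le T$. Suppose that $1\le r\le T^{N+2}$ and $T'\pi(\sqrt r)\le\delta$. With probability at least $1-\delta/10$,

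$$\sum_{t\le T'}|x_t|^2\mathbf 1\{|x_t|>z\}\le C(T'z^{2-\kappa}+r)\quad\text{for all }z\ge1.\tag{7}$$

*Proof.* For $1\le y\le T^{N+2}$, let $Z_y$ count the times $t\le T'$ with $y<|x_t|\le2y$, and put $\mu=T'\pi(y)$. Lemma 2 gives $\mathbb EZ_y\le C\mu$.

Cut $[1,T']$ into $\lceil\mu\rceil$ blocks of length at most $2/\pi(y)$. Apply Lemma 2 conditionally at a counted time. It bounds by a constant the expected number of counted times remaining in that block. By repeated use of Markov's inequality (Khasminskii's argument), the count in a block has a geometric tail, uniformly given the history up to its first counted time. It follows that

$$\mathbb P(Z_y>C\mu+j)\le C\mu e^{-cj},\qquad j\ge0.\tag{8}$$

For $\mu<1$ this uses $\mathbb P(Z_y\ge1)\le C\mu$. For $\mu\ge1$ it uses $\mathbb Ee^{cZ_y}\le C^{\lceil\mu\rceil}$.

Let $L$ be a power of two in $[a\sqrt r,2a\sqrt r]$, with $a$ a large constant. Lemma 2 gives

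$$\mathbb P\Big(\max_{t\le T'}|x_t|>L\Big)\le Ca^{-\kappa}\delta\le\delta/20.$$

For $y=2^{-i}L\ge1$ with $i\ge1$, we have $\mu\le2^{\nu i}\delta$. So (8) gives $Z_y\le C(T'y^{-\kappa}+i)$, except with probability $2^{-i}\delta/20$. Summing $4y^2Z_y$ over those $y$ that exceed $z/2$ proves (7). ∎

For the lower bounds, let $\bar x_t$ be the trajectory of the Riccati controller from $\bar x_1=0$. Let $\psi$ be a complex unit left eigenvector of $A$ whose eigenvalue has modulus $\rho$, chosen so that $\operatorname{Re}\psi\neq0$.

**Lemma 4.** There is $k_0\le C\log T$ such that, for $2\le z\le T^{N+2}$ and $t>k_0$,

$$\mathbb P(|\psi\bar x_t|>z\mid\mathcal F_{t-k_0})\ge cz^{-\kappa}.$$

Also, with $\mu=Tz^{-\kappa}$, the number of $t\le T$ with $|\bar x_t|>z$ has second moment at most $C(\mu+\mu^2)$.

*Proof.* Put $f_0=(\operatorname{Re}\psi)^\top$ and $f_j=G_{t-j}^\top f_{j-1}$. By Lemma 1, $\tilde h(f_j)$ is a martingale in $j$. Stop it when $|f_j|\ge z$ or $j=k_0-1$. This gives

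$$\tilde h(f_0)\le Cz^\kappa\,\mathbb P\Big(\max_{j<k_0}|f_j|\ge z\Big)+Cz^{\kappa-2}\,\mathbb E|f_{k_0-1}|^2 .$$

By (3), the last term is at most $\tilde h(f_0)/2$ for a suitable $k_0\le C\log T$. Given $\mathcal F_{t-k_0}$ and the channel states, $f_0^\top\bar x_t$ is Gaussian with variance $\sum_{j<k_0}f_j^\top Wf_j$. When this is at least $cz^2$, its modulus exceeds $z$ with probability at least $c$, whatever its mean. This proves the first claim.

For $s\le t$, write $\bar x_t=G_{t-1}\cdots G_s\bar x_s+x'$, where $x'$ is independent of $\mathcal F_s$ and has the law of $\bar x_{t-s+1}$. By (3) and Lemma 2,

$$\sum_{t=s}^T\mathbb P(|\bar x_t|>z\mid\mathcal F_s)\le C|\bar x_s|^2/z^2+C\mu .$$

Multiply by $\mathbf 1\{|\bar x_s|>z\}$, take expectations, and sum over $s$ using Lemma 2. ∎

## VI. Tail Bounds on Estimation Errors

Let $\tau$ be the duration of Step 1.

**Lemma 5.** Under Assumption 2, there is an event $\mathcal A\in\mathcal F_{\tau+1}$ of probability at least $1-\delta/10$ with the following properties.

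(a) On $\mathcal A$, $\tau\le C\log T$, $\|K_0\|\le C$ and $\|A+BK_0\|\le\varepsilon$. Also, $\mathbb E[|x_{\tau+1}|^\nu\mid\mathcal A]\le T_2$.

(b) Given $\mathcal A$, Step 1 costs at most $\Psi$ with probability at least $1-\delta/10$.

(c) Given $\mathcal A$, with probability at least $1-\delta/10$,

$$\|\hat\theta-\theta\|+\|\hat K-K\|\le C\Delta,\qquad M_\star/2\le\hat M\le2M_\star,$$

where $\Delta=(\log(1/\delta)/T)^{1/4}$.

*Proof.* The variable $\tau-m$ is negative binomial, so $\mathbb P(\tau=j)\le Cj^{m-1}q^j$. Let $\mathcal A$ be the event that $\tau\le C\log T$ and $\max_{t\le\tau}|w_t|\le C\sqrt{\log T}$. On $\mathcal A$, both $Y_1-B$ and $Y_2-AB$ are $O((\log T)^{-5/2})$. This gives the claims about $K_0$.

Step 1 consists of $m$ delivered large inputs and $m+1$ open-loop stretches. Since $\|A^j\|\le C\rho^j$, the quantity $X=\max_{t\le\tau+1}(1+|x_t|)$ is at most $(\log T)^C\rho^\tau$ on $\mathcal A$. As $q\rho^\nu=1$, we get $\mathbb E[X^\nu\mid\mathcal A]\le(\log T)^C$, which completes (a). Step 1 costs at most $(\log T)^CX^2$, so Markov's inequality gives (b).

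For (c), let $\Sigma=\sum\xi_t\xi_t^\top$, summed over Step 2. Each of the following four bounds fails with probability at most $\delta/40$.

First, Step 2 is $1$-guarded, so Lemma 2 and Markov's inequality give $\operatorname{tr}\Sigma\le CT_2/\delta$.

Second, $\Sigma\succeq cT_2I$. To see this, fix a unit vector $a=(a_1,a_2)$ and a time $t$ of Step 2 other than the first. When $\ell_t=1$, the variable $a^\top\xi_t$ is a previously determined number plus

$$(a_1+K_0^\top a_2)^\top w_{t-1}+a_2^\top\zeta_t .$$

This term is symmetric, with variance at least $c$ and fourth moment at most $C$. So $|a^\top\xi_t|\ge c$ with conditional probability at least $c$. By Azuma's inequality, $a^\top\Sigma a\ge cT_2$ except with probability $e^{-cT_2}$. Apply this on a net of the sphere with mesh $c'\delta$ and at most $T^C$ points, and use the first bound to pass to all $a$.

Third, we use [15, Theorem 1]. For predictable $\xi_t$ and conditionally $\sigma$-sub-Gaussian scalars $\omega_t$, it states that with probability at least $1-\eta$ the sum $s=\sum\xi_t\omega_t$ satisfies

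$$s^\top(T_2I+\Sigma)^{-1}s\le\sigma^2\log\big(\eta^{-2}\det(I+\Sigma/T_2)\big).$$

Apply it to each coordinate of $w_t$, with $\eta=\delta/(40n)$. Together with the first two bounds, it shows that the squared least squares error is at most $C\log(1/\delta)/T_2\le C\Delta^2$.

Fourth, Hoeffding's inequality gives $|\hat p-p|\le C\Delta$.

Lemma 11 in the Appendix now bounds $\hat K-K$ and shows that $|\hat\kappa-\kappa|+|\hat\nu-\nu|\le T^{-c}$. Hence $|\log(\hat M/M_\star)|\le CT^{-c}\log T$. ∎

## VII. Regret Analysis of GCE-NCS

Put $v_t=u_t-Kx_t$ and $y_t=x_{t+1}-w_t$. Completing the square and using (2) gives, for every controller,

$$\begin{aligned}\mathcal R(k)={}&V(x_1)-V(x_{k+1})+\sum_{t\le k}\ell_tv_t^\top Sv_t\\&+\sum_{t\le k}\big[(p-\ell_t)x_t^\top Dx_t+2y_t^\top Pw_t+w_t^\top Pw_t-J\big].\end{aligned}\tag{9}$$

**Lemma 6.** Suppose the hypotheses of Lemma 3 hold with $T'=T$ and $r\ge\Psi$. With probability at least $1-\delta/3$, (7) holds and

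$$\mathcal R(k)\le C\sum_{t\le k}|v_t|^2+Cr\quad\text{for all }k\le T.$$

*Proof.* Work on the event (7). By (6), $\sum|x_t|^2\mathbf 1\{|x_t|>M_\star\}\le Cr$. So $V(x_1)$ and the terms $(p-\ell_t)x_t^\top Dx_t$ with $|x_t|>M_\star$ contribute at most $Cr$ to (9).

Let $a_t=x_t^\top Dx_t\mathbf 1\{|x_t|\le M_\star\}$ and $b_t=2Py_t$. Apply (7) at dyadic levels. Since $\kappa\ne4$,

$$\sum_{t\le T}(a_t^2+|b_t|^2)\le C(T+TM_\star^{4-\kappa}+M_\star^2r)\le C(T+M_\star^2r).$$

Use (4) with $\lambda=\log(1/\delta)/r$ and $\eta=\delta/10$. By (1) and (6), its right side is at most $Cr$. Finally, Bernstein's maximal inequality bounds the partial sums of $w_t^\top Pw_t-J$ by $C\sqrt{T\log(1/\delta)}$, except with probability $\delta/10$. ∎

**Lemma 7.** Under Assumption 2, GCE-NCS has $\mathcal R_\delta(T)\le C\Psi$.

*Proof.* Condition on $\mathcal A$ and restart the clock after Step 1. For the analysis, let Step 3 use the true model whenever the conclusion of Lemma 5(c) fails. The modified controller is $2M_\star$-guarded. By (6) and Lemma 5(a), Lemma 6 applies with $r=4\Psi$. It remains to bound $\sum|v_t|^2$.

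Step 2 contributes at most $C(T_2+r)$, by Lemma 3 with $T'=T_2$. The Riccati steps of Step 3 contribute at most $C\Delta^2(T+r)$, by (7) with $z=1$. Its deadbeat steps contribute at most $C(TM_\star^{2-\kappa}+r)$, by (7) with $z=\max\{1,M_\star/2\}$. Each of these is at most $C\Psi$, as is the cost of Step 1. The failure probabilities sum to at most $4\delta/10+\delta/3<\delta$. ∎

## VIII. Regret Analysis of Arbitrary Controllers

### A. Comparison with the Riccati loop

A controller that aims at a quantile may have infinite expected cost, so we need a pathwise comparison. Drive $x_t$ and $\bar x_t$ with the same noise and channel states. Define

$$e_t=x_t-\bar x_t,\qquad d_t=u_t-K\bar x_t,\qquad \mathcal E_k=\sum_{t\le k}(e_t^\top Qe_t+\ell_td_t^\top Rd_t).$$

Since $e_{t+1}=Ae_t+\ell_tBd_t$, we have $\sum_{t\le k+1}|e_t|^2\le C\mathcal E_k$. From (2) and $RK+B^\top PF=0$,

$$\bar x_t^\top Qe_t+\ell_t\bar x_t^\top K^\top Rd_t+\bar x_{t+1}^\top Pe_{t+1}-\bar x_t^\top Pe_t=(p-\ell_t)\bar x_t^\top De_t+w_t^\top Pe_{t+1}.$$

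Let $\mathcal M_k$ be the sum of the right side over $t\le k$, and let $\bar{\mathcal R}$ be the regret along $\bar x$. Expanding the cost gives

$$\mathcal R(k)=\bar{\mathcal R}(k)+\mathcal E_k+2\mathcal M_k-2\bar x_{k+1}^\top Pe_{k+1}.\tag{10}$$

Suppose the expected cost is finite. Then $\mathbb E\mathcal M_T=0$, while (3) and (9) give $\mathbb E|\bar x_{T+1}|^2\le C$ and $\mathbb E\bar{\mathcal R}(T)\ge-C$. Hence

$$\mathbb E\,\mathcal E_T\le2\,\mathbb E\mathcal R(T)+C.\tag{11}$$

Write $s_T=T^{\max\{1/2,\,2/\kappa\}}$.

**Lemma 8.** For each $\eta\in(0,1)$ there is $C_\eta$ such that the following holds when $C_\eta s_T\le r\le T^{N+2}$. For every controller and every $x_1$, with probability at least $1-\eta$,

$$\max_{t\le T}|\bar x_t|\le\sqrt r,\qquad \mathcal R(k)\ge\tfrac12\mathcal E_k-r\quad\text{for all }k\le T.$$

*Proof.* Let $L=a\sqrt r$, with $a\le1$ chosen below and $C_\eta$ so large that $L\ge1$. Lemma 2, used with horizon $T+1$, gives $\max_{t\le T+1}|\bar x_t|\le L$ except with probability $CTL^{-\kappa}$. Work on this event.

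Apply (4) to $-\mathcal M_k$ with $\lambda=c/L^2$. Except with probability $\eta/2$,

$$-2\mathcal M_k\le\mathcal E_k/4+CL^2\log(2/\eta)\quad\text{for all }k\le T.$$

The last term of (10) has modulus at most $\mathcal E_k/4+CL^2$.

In (9) for $\bar x$, multiply each bracketed term by $\mathbf 1\{|\bar x_t|\le L\}$. By Lemma 2, the resulting martingale has variance at most $CT(1+L^{4-\kappa})$. Kolmogorov's inequality gives $\bar{\mathcal R}(k)\ge-CL^2-r/2$ for all $k\le T$, except with probability $CT(r^{-2}+r^{-\kappa/2})$.

Choose $a$ so that the multiples of $L^2$ total at most $r/2$. Then take $C_\eta$ large. ∎

### B. Bounding the tail from below

**Lemma 9.** There are constants $c_1\le1\le C_1$ with the following property. Let $C_1s_T\le r\le T^{N+2}$ and $1\le M\le\sqrt r$. Suppose that one of these conditions holds:

1. $M=1$;
2. $r\le c_1TM^{2-\kappa}$ and $M\le T^{1/\kappa}$;
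3. $\max\{1,\mathbb E\mathcal R(T)\}\le c_1TM^{2-\kappa}$.

Then $\mathbb P(\mathcal R(T)>r)\ge c\min\{1,\,TM^{\nu-\kappa}r^{-\nu/2}\}$.

*Proof.* Put $\mu=TM^{-\kappa}$ and $\Lambda=2+2\lambda_{\min}(Q)^{-1/2}$. Let $\eta$ be a small constant, fixed below. We may assume that $\mathbb P(\mathcal R(T)>r)\le\eta$.

*Visits to level $M$.* We construct events $\mathcal D_t\in\mathcal F_t$, for $t\le T/2$, such that

$$\mathcal D_t\subset\{\mathcal R(t-1)\ge-r,\ |\psi x_t|\ge M\},\qquad\sum_t\mathbb P(\mathcal D_t)\ge c\mu .\tag{12}$$

Suppose first that $\mu\ge1$. Let $\mathcal D_t$ be the event in braces, intersected with $\{\max_{s\le t}|x_s|<\Lambda\sqrt r\}$. Let $\mathcal G$ be the event of Lemma 8, intersected with $\{\mathcal R(T)\le r\}$. Then $\mathbb P(\mathcal G)\ge1-2\eta$. On $\mathcal G$ we have $\mathcal E_T\le4r$, so $|x_t|<\Lambda\sqrt r$ for all $t\le T$. Thus, on $\mathcal G$, the event $\mathcal D_t$ occurs whenever $|\psi x_t|\ge M$.

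Under condition 1, the noise $w_{t-1}$ ensures $\mathbb P(|\psi x_t|\ge1)\ge c$ for $t\ge2$. This gives (12) when $\eta$ is small.

For the other conditions, use Lemma 4 and the Paley–Zygmund inequality. They give a constant $c_2$, independent of $\eta$, such that with probability at least $c_2$ there are at least $c_2\mu$ times $t\le T/2$ with $|\psi\bar x_t|>2M$. Take $\eta\le c_2/6$.

At most $C\mathcal E_T/M^2$ times have $|e_t|>M$. Under condition 2, this number is at most $Cc_1\mu$ on $\mathcal G$. Under condition 3, its mean is at most $Cc_1\mu$ by (11). For small $c_1$, the probability that $\mathcal G$ occurs and this number exceeds $c_2\mu/2$ is therefore at most $\eta$. So with probability at least $c_2/2$, at least $c_2\mu/2$ of the $\mathcal D_t$ occur. This proves (12).

Now suppose that $\mu<1$, so that condition 3 holds. Count the times $k_0<t\le T/2$ with $\mathcal R(t-k_0-1)\ge-r/2$ and $|\psi\bar x_t|>2M$. By Lemmas 4 and 8, the count has mean at least $c\mu$ and second moment at most $C\mu$. It is thus positive with probability at least $c\mu$. At a counted time, $\mathcal R(t-1)\ge-r/2-k_0J\ge-r$. Also, (11) gives $\mathbb P(\max_{t\le T}|e_t|>M)\le Cc_1\mu$. So for small $c_1$, (12) holds if $\mathcal D_t$ is the event that $t$ is the first time at which the event in braces occurs.

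*Runs of losses.* Let $j$ be the least integer with $\rho^jM\ge\Lambda\sqrt r$. Then $1\le j\le C\log T$ and $q^j\ge c(M/\sqrt r)^\nu$. Define

$$\mathcal B_t=\mathcal D_t\cap\{\ell_t=\dots=\ell_{t+j-1}=0,\ \ell_{t+j}=1,\ |x_{t+j}|\ge\Lambda\sqrt r\}.$$

After $j$ losses, $\psi x_{t+j}$ equals $\psi A^jx_t$ plus symmetric noise, whatever the controller does. Hence $\mathbb P(\mathcal B_t)\ge\frac12pq^j\,\mathbb P(\mathcal D_t)$.

The $\mathcal B_t$ are disjoint. For $\mu<1$ this holds because the $\mathcal D_t$ are disjoint. For $\mu\ge1$, take $t<t'$. If $t'<t+j$, then $\mathcal B_t$ and $\mathcal B_{t'}$ prescribe different values of $\ell_{t+j}$. If $t'\ge t+j$, they impose incompatible bounds on $|x_{t+j}|$.

On $\mathcal B_t$ we have $c_{t+j}\ge4r$, so $\mathcal R(t+j)\ge3r-(j+1)J>2r$. Apply Lemma 8 conditionally from time $t+j+1$. With probability at least $1-\eta$, the remaining regret is at least $-r$. Therefore

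$$\mathbb P(\mathcal R(T)>r)\ge(1-\eta)\sum_t\mathbb P(\mathcal B_t)\ge c\mu(M/\sqrt r)^\nu .\qquad∎$$

**Lemma 10.** If $\kappa>4$, every controller has $\mathcal R_\delta(T)\ge c\sqrt{T\log(1/\delta)}$.

*Proof.* Put $\omega=\sqrt{\log(1/\delta)/(2nT)}\le1/2$. Let $\mathbb P'$ be the law under which the noise covariance is $(1+\omega)W$. After rescaling states and inputs, Lemma 8 shows that

$$\mathcal H=\{\mathcal R(T)>\omega JT-C\sqrt T\}$$

has $\mathbb P'(\mathcal H)\ge1/2$. The likelihood ratio of $w_1,\dots,w_T$ has second moment $(1-\omega^2)^{-nT/2}\le\delta^{-1/2}$ under $\mathbb P$. By the Cauchy–Schwarz inequality, $\mathbb P(\mathcal H)\ge\sqrt\delta/4>\delta$. For small $\delta_0$, the term $C\sqrt T$ is at most $\omega JT/2$. ∎

## IX. Main Results

**Theorem 1 (Optimal regret quantile).** Let Assumption 1 hold with $\kappa\ne4$, and fix $N\ge1$. There are $c,C,T_0,\delta_0>0$ such that the following hold for all $T\ge T_0$ and $T^{-N}\le\delta\le\delta_0$, with $\Psi$ as in (1).

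(a) Every controller has $\mathcal R_\delta(T)\ge c\Psi$.

(b) Under Assumption 2, GCE-NCS has $\mathcal R_\delta(T)\le C\Psi$.

*Proof.* Part (b) is Lemma 7. For (a), let

$$r=c'\max\{T^{2/\kappa}\delta^{-\gamma},\,(T/\delta)^{2/\nu}\},$$

with $c'$ a small constant. Suppose that $r\ge C_1s_T$, and take $M=\max\{1,(c_1T/r)^{1/(\kappa-2)}\}$. Then $M\le T^{1/\kappa}\le\sqrt r$, and condition 1 or 2 of Lemma 9 holds. Moreover,

$$TM^{\nu-\kappa}r^{-\nu/2}\ge c\max\big\{Tr^{-\nu/2},\,(T^{2/\kappa}/r)^{1/\gamma}\big\}.$$

For small $c'$ and $\delta_0$, Lemma 9 gives $\mathbb P(\mathcal R(T)>r)>\delta$, and so $\mathcal R_\delta(T)\ge r$.

If $\kappa<4$, then $r\ge C_1s_T$ for small $\delta_0$, and $r\ge c\Psi$. If $\kappa>4$, Lemma 10 supplies the first term of $\Psi$. It also supplies the other two when $r<C_1\sqrt T$. ∎

**Theorem 2 (Mean against quantile).** In the setting of Theorem 1, let $1\le b\le T$ and define

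$$\Gamma_b=\min\Big\{(T/\delta)^{2/\kappa},\ (T/\delta)^{2/\nu}(T/b)^{\frac{2(\nu-\kappa)}{\nu(\kappa-2)}}\Big\}.$$

(a) Every controller with $\mathbb E\mathcal R(T)\le b$ has $\mathcal R_\delta(T)\ge c(\Psi+\Gamma_b)$.

(b) Under Assumption 2, some controller that knows $\theta$ has $\mathbb E\mathcal R(T)\le b$ and $\mathcal R_\delta(T)\le C(\Psi+\Gamma_b)$.

(c) For the Riccati controller, $\mathcal R_\delta(T)$ is within constant factors of $\sqrt{T\log(1/\delta)}+(T/\delta)^{2/\kappa}$.

*Proof.* (a) Let $r=c'\Gamma_b$. If $r<C_1s_T$, then $\Gamma_b\le C\Psi$ and Theorem 1(a) suffices. Otherwise take

$$M=\min\big\{\sqrt r,\ \max\{1,(c_1T/b)^{1/(\kappa-2)}\}\big\}.$$

Condition 1 or 3 of Lemma 9 holds, and

$$TM^{\nu-\kappa}r^{-\nu/2}\ge c\min\big\{Tr^{-\kappa/2},\ T(T/b)^{\frac{\nu-\kappa}{\kappa-2}}r^{-\nu/2}\big\}.$$

For small $c'$ and $\delta_0$ we obtain $\mathbb P(\mathcal R(T)>r)>\delta$. Combine this with Theorem 1(a).

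(c) The stated order equals that of $\Psi+(T/\delta)^{2/\kappa}$. The upper bound is Lemma 6 with $M=\infty$ and $v_t=0$. For the lower bound, observe that condition 3 of Lemma 9 was used only to bound $\mathbb E\mathcal E_T$, which is now zero. So the argument for (a) applies with $r=c'(T/\delta)^{2/\kappa}$ and $M=\sqrt r$.

(b) If the first term of $\Gamma_b$ is the smaller, use the Riccati controller. Its expected regret is at most zero by (9).

Otherwise $(T/b)^{1/(\kappa-2)}\le(T/\delta)^{1/\kappa}$. Use Step 3 of Algorithm 1 from time 1, with the true model and the threshold

$$M=\max\{M_\star,\,C'(T/b)^{1/(\kappa-2)}\}.$$

By (9) and Lemma 2, $\mathbb E\mathcal R(T)\le CTM^{2-\kappa}\le b$ for large $C'$. By (6), Lemma 6 applies with $r=C(\Psi+\Gamma_b)$. Finally, (7) with $z=M_\star$ gives $\sum|v_t|^2\le Cr$. ∎

For $\kappa<4$ and $\delta\ge T^{-(\nu-2)/2}$, the optimal quantile under Assumption 2 is thus of order $T^{2/\kappa}\delta^{-\gamma}$. The Riccati controller has order $T^{2/\kappa}\delta^{-2/\kappa}$, and $\gamma<2/\kappa$.

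*Example.* Take $A=2$, $B=1$, $p=7/8$, $Q=7$ and $R=16$. Then $P=112$, $F=1/4$, $\nu=3$ and $2^\kappa=(7+\sqrt{77})/2$. Hence $2/\kappa\approx0.671$ and $\gamma\approx0.658$.

Here $\mathbb E\log|G_t|=-\frac{13}{8}\log2$, so the stability margin assumption of [1] holds on a neighbourhood of $\theta$. Yet every controller has regret at least $cT^{0.67}$ with probability bounded away from zero. The discrepancy with [1] comes from its bound on products of closed-loop gains. That bound is derived for long time windows but is also used on short ones, and these can consist of order $\log T$ consecutive losses.

## X. Conclusion and Future Work

We have determined the regret that can be guaranteed at a given confidence over a lossy actuation channel. It depends on two tail indices, and attaining it requires departing from the Riccati controller at large states.

Several cases remain open. One is $\kappa=4$, and another is $\delta$ smaller than every power of $1/T$. When $B$ has rank less than $n$, our lower bounds and Theorem 2(c) still hold, but we do not know the optimal power of $1/\delta$. We have also not shown that a learning rule attains the whole trade-off in Theorem 2.

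## Appendix

**Proof of Lemma 1.** The existence statement is a form of Protasov's theorem on extremal $L_p$ norms [16]. We include a proof.

Consider the nonnegative even convex functions that are homogeneous of degree $\kappa$ and have mean one on the unit sphere. They are $\kappa$-th powers of uniformly bounded seminorms, and they form a compact convex set in the uniform norm on the sphere. Let $\mathcal Tf(x)=qf(Ax)+pf(Fx)$. If $\mathcal Tf=0$, then $f$ vanishes on the nonzero invariant subspace $\operatorname{ran}A+\operatorname{ran}F$. By Assumption 1 this subspace is $\mathbb R^n$, which is impossible.

Schauder's theorem, applied to $\mathcal T$ followed by normalization, gives $h$ with $\mathcal Th=\lambda h$. The zero set of $h$ is a proper common invariant subspace, hence is $\{0\}$. So $h$ is comparable to $|x|^\kappa$, and iteration gives $\lambda=\phi(\kappa)=1$. The transposed pair has the same $\phi$ and satisfies the same subspace condition, which gives $\tilde h$.

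Finally, $A=(I+BR^{-1}B^\top P)F$, so $h(Fx)\ge ch(Ax)$. Thus $h(x)\ge(q+pc)h(Ax)$. Iterating gives $(q+pc)\rho^\kappa\le1$, so $\kappa<\nu$. ∎

**Proof of Lemma 2.** Put $h_\kappa=h$. Under Assumption 2, also put $h_\nu(x)=\sup_{k\ge0}|\rho^{-k}A^kx|^\nu$, so that $qh_\nu(Ax)\le h_\nu(x)$. For $s\in\{\kappa,\nu\}$, rescale $h_s$ so that $h_s(x)\ge|x|^{s-2}V(x)$.

Condition on $\mathcal F_t$, and write $x=x_t$ and $G=A+\ell_tBK_t$. For some constant $\chi'<1$, both kinds of step satisfy

$$\mathbb EV(Gx)\le\chi'V(x),\qquad \mathbb Eh_s(Gx)\le h_s(x)+C\varepsilon|x|^s+CI_s(x),\tag{13}$$

where $I_\kappa=0$ and $I_\nu(x)=|x|^\nu\mathbf 1\{|x|\le M\}$.

We use the truncated Lyapunov function

$$g=\min\{h_s,\ z^{s-2}V\}.$$

Where the first entry is the smaller, $|x|\le z$. Where the second is the smaller, $|x|\ge cz$. So the local Lipschitz constant of $g$ at $x$ is at most $C|x|\min\{|x|,z\}^{s-2}$. Adding $\ell_tB\zeta_t+w_t$ to $Gx$ therefore raises $\mathbb Eg$ by at most $C+C|x|\min\{|x|,z\}^{s-2}$.

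Let $z\ge z_0$, a large constant. If $|x|>z$, then $g(x)=z^{s-2}V(x)$, and the first inequality in (13) gives

$$\mathbb Eg(x_{t+1})-g(x)\le-cz^{s-2}|x|^2 .$$

If $|x|\le z$, the two inequalities together give

$$\mathbb Eg(x_{t+1})-g(x)\le C\big(1+|x|^{s-1}+\varepsilon|x|^s+I_s(x)\big).$$

Sum over $t\le T'$, and put $H_s=T'+|x_1|^s+\sum_t\mathbb EI_s(x_t)$. We obtain

$$z^{s-2}U(z)\le CH_s+C\sum_t\mathbb E\big[(|x_t|^{s-1}+\varepsilon|x_t|^s)\mathbf 1\{|x_t|\le z\}\big].$$

Let $\Omega<\infty$ be the supremum of the left side over $z_0\le z\le T^{N+2}$. For $y=2^iz_0\le z$, the shell $y<|x_t|\le2y$ contributes at most $C(1/y+\varepsilon)\Omega$ to the right side. Hence

$$\Omega\le Cz_0^sH_s+C(1/z_0+\varepsilon\log T)\,\Omega,$$

with $C$ independent of $z_0$. For large $z_0$ and $T$, this gives $\Omega\le CH_s$. For $z<z_0$, use $U(z)\le z_0^2T'+U(z_0)$. Thus $U(z)\le CH_sz^{2-s}$ on the whole range.

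Taking $s=\kappa$ proves the lemma for $z\le M$. For $z>M$, sum the bound for $s=\kappa$ over dyadic shells below $M$. This gives

$$\sum_t\mathbb EI_\nu(x_t)\le C(T'+|x_1|^\kappa)M^{\nu-\kappa},$$

and the case $s=\nu$ completes the proof. ∎

**Lemma 11 (Perturbation).** If $\|\hat\theta-\theta\|\le\epsilon$ with $\epsilon$ small enough, then $\hat K,\hat\kappa,\hat\nu$ are defined, and

$$\|\hat K-K\|+|\hat\kappa-\kappa|\le C\epsilon,\qquad|\hat\nu-\nu|\le C\epsilon^{1/n}.$$

*Proof.* The derivative in $P$ of the right side of (2) is $X\mapsto qA^\top XA+pF^\top XF$. By (3), its spectral radius is less than one. The implicit function theorem gives a positive definite solution $\hat P=P+O(\epsilon)$, and the bound on $\hat K$ follows.

Testing the estimated loop against $V$ and $h$ gives $\log\hat\phi(2)\le-c$ and $|\log\hat\phi(\kappa)|\le C\epsilon$. By convexity, the zero of $\log\hat\phi$ in $(2,\infty)$ lies within $C\epsilon$ of $\kappa$. The last bound holds because the spectral radius is locally Hölder continuous with exponent $1/n$. ∎
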